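# Approximate Allocation with k-wise Dependent Valuations: Where the Hierarchy Becomes Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conitzer, Sandholm and Santi showed that, for every constant $k\ge2$, the class $\mathbf G_k$ of $k$-wise dependent valuations can be elicited with polynomially many value queries, while its winner determination problem is NP-hard. We determine, under a hypothesis on the complexity of SAT, which levels of this hierarchy admit an allocation within a polylogarithmic factor of the optimum.

The answer depends on whether disposal is free. With free disposal and $k\le4$, we give a polynomial-time $O(\log^6m)$-approximation, where $m$ is the number of items. It allows both complements and substitutes and uses only value queries. With free disposal and $k=5$, any polylogarithmic approximation would solve SAT on formulas of length $N$ in randomized time $2^{\sqrt N\,\mathrm{polylog}\,N}$. Unless NP has randomized quasi-polynomial algorithms, no factor $2^{\log^{1-\eta}m}$ is achievable for $k=9$ with free disposal, or for $k=2$ without it.

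## 1 Introduction

**Background.** An auctioneer selling $m$ items must learn the bidders' valuations and then find a good allocation. Conitzer, Sandholm and Santi [9] graded valuations by the largest number $k$ of items that interact, obtaining classes $\mathbf G_1\subset\dots\subset\mathbf G_m$. Their main theorem says that for constant $k\ge2$ elicitation is easy and optimal allocation is hard. Chevaleyre et al. [8] proved similar hardness results; see also the survey [19].

Later algorithms need additional assumptions. Abraham et al. [2] obtained a $k$-approximation when all interaction weights are nonnegative, which excludes substitutes. They remarked that arbitrary negative weights preclude interesting approximations. Feige et al. [11] obtained a $(k+1)$-approximation for the class MPH-$k$ using demand oracles, and showed that monotone $\mathbf G_2$ valuations lie in MPH-2.

For fixed $k$ and valuations with nonnegative values, the inapproximability factors known to us are constants. For large $k$, set packing gives $k/(4+\varepsilon)$ [14]. Bhaskara et al. [5] studied a related ratio problem for quadratic forms, without a nonnegativity promise, and ruled out constant factors under an average-case hypothesis.

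**Motivation.** NP-hardness does not distinguish between the levels $k\ge2$. Nor does it tell an auctioneer who has elicited the valuations whether they can be put to approximately good use. The difficulty lies in the negative weights. They can cancel positive ones, but only to the extent that nonnegativity, or free disposal, permits. We ask how much interdependency is needed before this cancellation can hide the valuable bundles.

**Summary of results.** Write $\mathbf M_k$ for the monotone valuations in $\mathbf G_k$, and let $\eta>0$ be any small constant.

| Class | Result | Assumption on randomized algorithms for SAT |
|---|---|---|
| $\mathbf M_k$, $k\le4$ | $O(\log^6m)$-approximation | none |
| $\mathbf M_k$, $k\ge5$ | no polylogarithmic factor | none runs in time $2^{\sqrt N\,\mathrm{polylog}\,N}$ |
| $\mathbf M_k$, $k\ge5$ | no factor $2^{\log^{1/2-\eta}m}$ | none runs in time $2^{N^{1-\Omega(1)}}$ |
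| $\mathbf M_k$, $k\ge9$ | no factor $2^{\log^{1-\eta}m}$ | none runs in time $2^{\mathrm{polylog}\,N}$ |
| $\mathbf G_k$, $k\ge2$ | no factor $2^{\log^{1-\eta}m}$ | none runs in time $2^{\mathrm{polylog}\,N}$ |

**Remark.** We strengthen the allocation part of the theorem of [9] and leave its elicitation part unchanged. Our assumptions are stronger than $\mathrm P\ne\mathrm{NP}$. The one in the third row is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [20], and it implies the others. We do not use the Exponential Time Hypothesis, for which refutations have recently been announced; see [17].

## 2 k-wise dependent valuations as polynomials

Let $I$ be the set of items. A valuation $v:2^I\to\mathbb R_{\ge0}$ belongs to $\mathbf G_k$ if $v(S)=V(1_S)$ for a polynomial
$$V(x)=\sum_{1\le|T|\le k}w_T\prod_{i\in T}x_i .$$
The weights $w_T$ are rational and may have either sign. They can be found with $O(m^k)$ value queries [9], so we treat them as the input.

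For $x\in[0,1]^I$, $V(x)$ is the expected value of a bundle containing each item $i$ independently with probability $x_i$. If $v\in\mathbf M_k$, then $V$ is nondecreasing in every coordinate on this cube.

**Definition 1.** An *allocation* gives disjoint bundles $S_b$ to the bidders $b$. Its *welfare* is $\sum_bv_b(S_b)$, and OPT is the largest welfare. A *$\rho$-approximation* is a randomized polynomial-time algorithm whose expected welfare is at least $\mathrm{OPT}/\rho$.

The next statement holds because all norms on a finite-dimensional space are equivalent.

**Proposition 1.** *For polynomials of degree at most 4 in at most eight variables, the following are within constant factors of one another: the largest absolute coefficient, the largest absolute value on a fixed box with nonempty interior, and the largest absolute value on a fixed grid with five values per variable.*

All remaining proofs are in the Appendix.

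## 3 Allocation with $\mathbf M_4$ valuations

**Theorem 1.** *There is an $O(\log^6m)$-approximation for any number of bidders with valuations in $\mathbf M_4$. It asks each bidder $O(m^4)$ value queries.*

The algorithm repeatedly looks for a bundle worth its price, and doubles the prices of the items in it. Call prices *balanced* if they are positive and within a factor $2m$ of one another, and write $p(S)=\sum_{i\in S}p_i$.

We first solve the search problem at an interior point, where items can be both added and removed. There only the odd part of the polynomial matters. For $k\le4$ this part is cubic, so monotonicity is a condition on quadratic forms, which semidefinite programming can exploit.

**Lemma 1.** *Let $L\subseteq I$, let $p$ be balanced, and let $U$ be a multilinear polynomial of degree at most 4 that is nondecreasing on $[-1,1]^L$. In polynomial time one can either find a nonempty $B\subseteq L$ with $U(1_B)-U(0)\ge p(B)$, or correctly report that $U(1_B)-U(0)=O(\log^2m)\,p(B)$ for all $B\subseteq L$.*

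A local search over nested sets transfers this to the empty bundle, which is a corner of the cube.

**Lemma 2.** *Given $v\in\mathbf M_4$ and balanced prices, in polynomial time one can either find a nonempty $S$ with $v(S)\ge p(S)$, or correctly report that $v(S)=O(\log^5m)\,p(S)$ for all $S$.*

The nested sets are related to peeling for dense subgraphs [6], and price doubling is a standard packing method [13]. Our final rounding adapts the Chebyshev polynomial argument of Anshu, Ben-David and Kundu [3].

## 4 Allocation with $\mathbf G_2$ valuations

When disposal may be costly, pairwise dependencies already make approximation hard, even though every bundle has nonnegative value.

**Theorem 2.** *Fix $0<\eta<1$. If $\mathbf G_2$ admits a $2^{\log^{1-\eta}m}$-approximation, then SAT has a randomized quasi-polynomial algorithm.*

Bundles will encode proofs that a formula is satisfiable. The interaction term of a valuation can be noticeably positive or negative only where the bundle correlates with a correct proof. We make the correct proof unique and choose an encoding in which negative correlation requires many items. A small additive term then restores nonnegativity. The proof system uses standard arithmetization [4] and a surface-versus-point test, as in [10].

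## 5 Generalization: hardness with free disposal

To obtain monotone valuations, we must control the marginal value of every single item. The test must therefore remain sound when any one of its questions is fixed, and the correct proof must contribute to marginals with the right sign. Three surfaces, each used three times, achieve both.

**Theorem 3.** *Theorem 2 also holds with $\mathbf M_9$ in place of $\mathbf G_2$.*

To reach degree five, we use five hyperplane restrictions of a random quadratic map. As in Khot's quasi-random PCP [16], the extra structure costs a subexponential reduction. The square-root encoding follows an idea from [1].

**Theorem 4.** *If $\mathbf M_5$ admits a polylogarithmic approximation, then SAT has a randomized $2^{\sqrt N\,\mathrm{polylog}\,N}$-time algorithm. If it admits a $2^{\log^{1/2-\eta}m}$-approximation for some $0<\eta<1/2$, then SAT has a randomized $2^{N^{1-\Omega(1)}}$-time algorithm.*

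In both constructions the gap is at least $n/38$, where $n$ is the number of bidders. Selling the grand bundle to the highest bidder is always an $n$-approximation for monotone valuations.

## 6 The $\mathbf G_k$ hierarchy

Two questions remain open. We do not know whether $\mathbf M_3$ or $\mathbf M_4$ admits a constant factor, or whether Theorem 3 extends to $5\le k\le8$. Neither affects the following classification, which combines Theorems 1, 2 and 4 with the trivial case of linear valuations.

**Theorem 5.** *Suppose that SAT has no randomized $2^{\sqrt N\,\mathrm{polylog}\,N}$-time algorithm, and let $k\ge1$ be a constant. Then $\mathbf G_k$ admits a polylogarithmic approximation if and only if $k=1$, and $\mathbf M_k$ admits one if and only if $k\le4$.*

## A Appendix

### A.1 Known results

The first fact is the dual form of the logarithmic bound on the semidefinite relaxation of quadratic programming.

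**Fact 1** [7, 18]. *There is $\lambda=O(\log m)$, $\lambda\ge1$, with the following property. Let $B$ be a symmetric matrix of order at most $m$ with zero diagonal, and let $\beta>0$ satisfy $h^{\mathsf T}Bh\le\beta$ for all sign vectors $h$. Then a nonnegative diagonal $D\succeq B$ with $\operatorname{tr}D\le\lambda\beta$ can be computed in polynomial time.*

**Fact 2** [15, Theorem 1.5]. *There is $\tau>0$ such that the following holds in every dimension, whenever $\delta>\delta_0>(d/q)^\tau$. Suppose a polynomial of degree at most $d$ is assigned to each line of $\mathbb F_q^\mu$, and $f:\mathbb F_q^\mu\to\mathbb F_q$ agrees with it at a random point of a random line with probability at least $\delta$. Then $f$ agrees with some polynomial of degree at most $d$ on at least a $\delta-\delta_0$ fraction of the points.*

**Fact 3** [21]. *A CNF formula of length $N$ can be mapped in randomized polynomial time to a 3-CNF formula $\varphi$ with $\nu\le N\,\mathrm{polylog}\,N$ variables, each occurring in one to three clauses. Unsatisfiable formulas remain unsatisfiable. For a satisfiable input, $\varphi$ has exactly one solution with probability $\Omega(1/N)$.*

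For this size bound, isolate with an affine Toeplitz hash, which has quasi-linear circuits by fast polynomial multiplication. Introduce a variable for each gate, and replace repeated variables by copies joined in a cycle of implications. These last two steps preserve the number of solutions.

### A.2 Proofs for Section 3

Put $J=\lceil\log_2(2m^2)\rceil+1$. Under balanced prices, a set of price at most $2^{-J}p(I)$ is empty.

*Proof (**Lemma 1**).* Apply Proposition 1 to $s\mapsto U(s1_B)-U(0)$. For a suitable constant $C_0$, the function $w(h)=(U(h)-U(-h))/C_0$ then satisfies
$$w(1_B)\le U(1_B)-U(0)\le C_0\,w(1_B).$$
So it suffices to treat $w$, which is odd and nondecreasing. Write $w(h)=\langle a,h\rangle+T(h,h,h)$, where $T$ is a symmetric trilinear form whose entries with a repeated index vanish. We identify sets with their indicator vectors.

*The algorithm.* We have $a_i=w(e_i)\ge0$. If some $a_i\ge p_i$, return $\{i\}$. Otherwise $\partial_iw=a_i+3T(e_i,h,h)\ge0$ gives $-T(e_i,h,h)\le p_i$ on the cube. By Fact 1 we find nonnegative diagonal matrices $D_i$ with
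$$M_i:=T(e_i,\cdot,\cdot)+D_i\succeq0,\qquad \operatorname{tr}D_i\le\lambda p_i .$$
Write $M_X=\sum_{i\in X}M_i$.

Start with $L_0=L$. Given a nonempty $L_j$, return it if $w(L_j)\ge p(L_j)$. Otherwise $|w|\le p(L_j)$ on the vectors of the cube supported on $L_j$. For such a vector $h$, the coefficient of $st^2$ in $w(s1_{L_j}+th)$ is $3T(L_j,h,h)$, and it is $O(p(L_j))$ by Proposition 1. Apply Fact 1 to $T(L_j,\cdot,\cdot)$ and add $\sum_{i\in L_j}D_i$. On the coordinates $L_j$, this gives a diagonal $\Pi_j\succeq M_{L_j}$ of trace at most $C_1\lambda p(L_j)$, for a constant $C_1$. Set
$$L_{j+1}=\{i\in L_j:(\Pi_j)_{ii}>2C_1\lambda p_i\}.$$
Then $p(L_{j+1})\le p(L_j)/2$. If nothing is returned, $L_J=\emptyset$.

*The bound.* Fix $B\subseteq L$ and put $Y_j=B\cap L_j$ and $B_j=Y_j\setminus Y_{j+1}$. Telescoping gives
$$T(B,B,B)=\sum_{j<J}\big[T(Y_j,B_j,Y_j)+T(Y_{j+1},B_j,Y_j)+T(Y_{j+1},B_j,Y_{j+1})\big].$$
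Each term has the form $T(X,B_j,Y)$ with $X\subseteq Y\subseteq Y_j$. Since $D_i\ge0$ and $M_i\succeq0$,
$$T(X,B_j,Y)\le M_X(B_j,Y)\le\sqrt{M_{L_j}(B_j,B_j)\,M_Y(Y,Y)}.$$
The first factor under the root is at most $2C_1\lambda p(B_j)$. The second is at most $T(Y,Y,Y)+\lambda p(Y)\le w(B)+\lambda p(B)$. Summing over $j$ by Cauchy–Schwarz,
$$w(B)\le p(B)+3\sqrt{2C_1\lambda J\,p(B)\,\big(w(B)+\lambda p(B)\big)} .$$
Hence $w(B)=O(\lambda J)\,p(B)$. ∎

*Proof (**Lemma 2**).* *The algorithm.* Maintain sets $I=R_0\supseteq R_1\supseteq\dots\supseteq R_J$, initially empty except for $R_0$, and let $L_j=R_j\setminus R_{j+1}$. For $j<J$ define the random point
$$x^j=c_11_{R_j}+c_21_{R_{j+1}}+c_31_{R_{t_1}}+c_41_{R_{t_2}}+c_51_{R_{t_3}}.$$
All eight parameters are independent. Each $c_i$ is uniform on $\{5,6,7,8,9\}/50$. Each $t_i$ is set to $J$ with probability $1/2$, and is otherwise uniform on $\{j+1,\dots,J\}$.

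The polynomial $U_j(h)=\mathbb E\,V(x^j+h/10)$ is nondecreasing on $[-1,1]^{L_j}$ and can be computed exactly. Apply Lemma 1 to it with prices $2p$. Whenever a set $B$ is returned, add it to $R_{j+1}$. Stop when no $j$ yields a set, which happens after at most $mJ$ moves.

No move decreases any of the quantities $\mathbb E\,V(x^j)$. Adding $B$ to $R_{j+1}$ increases the $j$th by at least $2p(B)$, because $c_2\ge1/10$. Since $0\le x^j\le1_{R_j}$, at the end $2p(R_{j+1})\le v(R_j)$. If some nonempty $R_j$ has $v(R_j)\ge p(R_j)$, return it. Otherwise the prices halve at every level, and $R_J=\emptyset$.

In that case fix $S$, put $B_j=S\cap L_j$, and let
$$d_j(t)=\mathbb E\big[V(x^j+1_{B_j}/10)-V(x^j)\ \big|\ (t_1,t_2,t_3)=t\big]\ge0 .$$
The stopping rule gives
$$\mathbb E_t\,d_j(t)=O(\log^2m)\,p(B_j).\tag{1}$$

*At most four levels.* Let $A=\{j_1<\dots<j_r\}\subseteq\{0,\dots,J-1\}$ with $1\le r\le4$. Let $t^a$ be $(j_{a+1},\dots,j_r)$, padded to length three with copies of $J$, and put $d_A=\sum_ad_{j_a}(t^a)$. We claim that
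$$v\Big(\bigcup_{j\in A}B_j\Big)=O(d_A).\tag{2}$$
Consider the polynomial
$$F(s,u)=V\Big(\sum_as_a1_{B_{j_a}}+\sum_au_a1_{R_{j_a}}\Big)-V\Big(\sum_au_a1_{R_{j_a}}\Big).$$
Obtain $F_a$ by setting $u_b=0$ for $b<a$ and $s_b=0$ for $b>a$. Obtain $F'_a$ by also setting $s_b=0$ for $b<a$.

With $j=j_a$ and $t=t^a$, the polynomial $V(x^j+s1_{B_j})-V(x^j)$ in $(s,c_1,\dots,c_5)$ takes values in $[0,5^5d_A]$ for $s\in[0,1/10]$ and $c$ on its grid. Its coefficients are therefore $O(d_A)$. Setting $c_2=0$ and renaming variables gives $F'_a$, so the same holds for $F'_a$.

We show by induction that it holds for $F_a$. We have $F_1=F'_1$. For $a>1$, consider the box where $s_b\in[0,1]$ for $b<a$, $s_a\in[-1/10,0]$, and $u_b\in[1/10,1/5]$ for $b\ge a$. All arguments of $V$ then lie in the unit cube, so monotonicity gives
$$F'_a\le F_a\le F_a|_{s_a=0}.$$
The right side is a restriction of $F_{a-1}$. Thus $|F_a|=O(d_A)$ on the box, and Proposition 1 completes the induction. Evaluating $F_r$ at $s=(1,\dots,1)$, $u=0$ proves (2).

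*All levels.* Group the weights $w_T$, $T\subseteq S$, by the set $A$ of levels that $T$ meets. By inclusion–exclusion and monotonicity, the group of $A$ sums to at most $16\,v(\bigcup_{j\in A}B_j)$. So $v(S)=O(\sum_Ad_A)$.

A pair $(j,t)$ in which $t$ has $e$ entries other than $J$ occurs in at most $J^{3-e}$ of the sums $d_A$, and this $t$ has probability at least $J^{-e}/8$. By (1),
$$\sum_Ad_A\le8J^3\sum_j\mathbb E_t\,d_j(t)=O(\log^5m)\,p(S).\qquad∎$$

*Proof (**Theorem 1**).* Let $v_{\max}=\max_bv_b(I)$, which we may assume positive. Start with all prices equal to $v_{\max}/m$. While Lemma 2 returns a set $S$ for some bidder $b$, record $(b,S)$ and double the prices in $S$.

A price is doubled only when it is at most $v_{\max}$. So prices stay balanced, and each item lies in at most $\Delta=\lfloor\log_2m\rfloor+1$ records. Let $Z$ be the sum of $v_b(S)$ over the records. At termination,
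$$\mathrm{OPT}\le O(\log^5m)\,p(I)\le O(\log^5m)(v_{\max}+Z).$$
Welfare $v_{\max}$ is available directly, so it remains to obtain $\Omega(Z/\Delta)$.

Let $d=\lceil\sqrt\Delta\rceil$ and $\psi(t)=(1-T_d(1-2t/d^2))/2$, where $T_d$ is the Chebyshev polynomial. Then $\psi(0)=0$, $0\le\psi\le1$ on $[0,\Delta]$, and $\psi(1)=\sin^2(d\arcsin(1/d))\ge1/2$.

Select each record independently with probability $\theta$. Suppose item $i$ lies in $n_i$ selected records, of which $n_{bi}$ belong to $b$. Independently for each item, give it to $b$ with probability $n_{bi}\psi(n_i)/n_i$, read as zero when $n_i=0$. Since $\psi(t)/t$ is a polynomial, the expected welfare $\Phi(\theta)$ is a polynomial of degree at most $4d$. By Proposition 1,
$$\Phi'(0)=\sum_{(b,S)}V_b(\psi(1)1_S)=\Omega(Z).$$
Markov's inequality for polynomials gives $|\Phi'|\le32d^2\max\Phi$ on $[0,1]$. Hence $\max\Phi=\Omega(Z/\Delta)$, and some multiple of $1/(32d^2)$ attains at least half this maximum. Run the rounding for each such $\theta\in[0,1]$ and keep the best allocation. ∎

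### A.3 Tools for the reductions

From now on, $\varphi$ is as in Fact 3, has at most one solution, and has $\nu$ variables with $\nu$ large. Let $q\ge\nu^{10}$ be prime and $\mathbb F=\mathbb F_q$. Put
$$\kappa=\min(\tau/2,1/10),\qquad\varepsilon=q^{-\kappa/7},$$
and let $Q=q^{\Omega(1)}$ be the largest power of two with $4\varepsilon Q^7\le1$.

Each reduction produces an auction and a number $Z>0$ such that
$$\mathrm{OPT}\le Z\ \text{ if }\varphi\text{ is unsatisfiable},\qquad \mathrm{OPT}\ge QZ/38\ \text{ if it is satisfiable}.\tag{3}$$
In the second case, a $\rho$-approximation with $\rho<Q/76$ finds welfare above $Z$ with probability at least $1/(2\rho)$. Repeating the isolation and the algorithm, with its running time capped, therefore decides SAT in time polynomial in $N$, $Q$ and the construction time. Formulas with several solutions cause no error, since we accept only on seeing welfare above $Z$.

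A *randomized function* assigns a distribution of outputs to each input. Each use draws a fresh sample.

**Lemma 3.** *Let $\mu\ge2$ and $1\le d,K\le q^{1/10}$. For every randomized function $A:\mathbb F^\mu\to\mathbb F^K$ there is a list $\mathcal A$ of at most $q^{1/3}$ polynomial maps of degree at most $d$ with the following property. Choose $p,e\in\mathbb F^\mu$ uniformly, then a map $\alpha:\mathbb F\to\mathbb F^K$ of degree at most $d$ by any randomized rule, and then a uniform $r\in\mathbb F$. Then*
$$\Pr\big[\alpha(r)=A(p+re)\notin\{f(p+re):f\in\mathcal A\}\big]\le q^{-\kappa}.$$

*Proof.* Let $\theta=2q^{-1/3}$, and list the maps that agree with $A$ at a uniform point with probability at least $\theta$. Distinct maps agree with probability at most $d/q$. A union of $t$ of these agreement events has probability at least $t\theta-t^2d/q$, which exceeds 1 for $t=\lfloor q^{1/3}\rfloor+1$. This bounds the list.

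Suppose the conclusion fails, and sample a complete table $\hat A$ of $A$, independently at each point. There are at most $q^{K(d+1)^\mu}$ maps. By Hoeffding's inequality, each unlisted map agrees with $\hat A$ on a $2\theta$ fraction with probability at most $\exp(-2\theta^2q^\mu)$. The product of these bounds is below $1/q$. So we may fix a table for which no unlisted map has such agreement, and the displayed probability is at least $q^{-\kappa}/2$.

Let $E$ be the set of points where $\hat A$ differs from all listed maps. For $\xi\in\mathbb F^K$, define $F(p,\xi)=\langle\xi,\hat A(p)\rangle$ if $p\in E$, and $F(p,\xi)=\xi_1^{d+2}$ otherwise. On the line $(p,\xi)+r(e,\xi')$, use the polynomial $\langle\xi+r\xi',\alpha(r)\rangle$. After discarding zero directions and taking the best polynomial on each line, the agreement is at least $q^{-\kappa}/2-1/q$.

Fact 2, with $\delta_0=q^{-\kappa}/8$, gives a polynomial $R$ of degree at most $d+1$ agreeing with $F$ on a $q^{-\kappa}/4$ fraction. By Schwartz–Zippel, $R(p,\cdot)$ and $F(p,\cdot)$ are identical for at least a $q^{-\kappa}/4-(d+2)/q>2\theta$ fraction of the points $p$. These points lie in $E$, by degree. On them, $\hat A$ equals the coefficient vector of the part of $R$ linear in $\xi$. This vector is a map of degree at most $d$, so it is listed, contradicting the definition of $E$. ∎

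**Items.** Suppose we have a set $\mathcal Y$ of *questions*, each with a set of *labels*. Embed each label set in one field of characteristic two, of the least sufficient size that is at least $Q$. For each field element $u$, hash a label $\sigma$ to the first $\log_2Q$ bits of $u\sigma$, read in $\mathbb Z_Q$. Under a uniform hash $h$, distinct labels collide with probability exactly $1/Q$.

Let $I_0$ be the set of triples $(y,h,c)$ with $y\in\mathcal Y$ and $c\in\mathbb Z_Q$. For $x\in[0,1]^{I_0}$ put
$$n_y=\mathbb E_h\sum_cx(y,h,c),\qquad g_y(\sigma)=\mathbb E_h\,x(y,h,h(\sigma))-n_y/Q .$$
The functions $1[h(\sigma)=c]-1/Q$ are orthogonal and have norm at most 1 in the inner product $\mathbb E_h\sum_c$. The definition and Bessel's inequality give
$$|g_y(\sigma)|\le\min(1,n_y),\qquad g_y(\sigma)\ge-n_y/Q,\qquad\sum_\sigma g_y(\sigma)^2\le Q.\tag{4}$$
So we can fix probability distributions $\pi_y$ on labels with $g_y^2\le Q\pi_y$.

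The *encoding* of a labeling $(\sigma_y)$ is the bundle $\{(y,h,h(\sigma_y))\}$. At this bundle, $g_y(\sigma)=(1-1/Q)\,1[\sigma=\sigma_y]$. Its $Q$ shifts in the coordinate $c$ are disjoint.

**Lemma 4.** *Let $P$ be a polynomial of degree at most $k$ with $P(0)=0$, whose partial derivatives are all at least $-18/|I_0|$ on $[0,1]^{I_0}$. Suppose $P\le1/Q$ on this cube if $\varphi$ is unsatisfiable, and $P\ge1/2$ at some encoding otherwise. Then $P$ yields an auction with $Q$ bidders in $\mathbf M_k$ satisfying (3) with $Z=19$.*

*Proof.* The valuation $v(S)=P(1_S)+18|S|/|I_0|$ is monotone and vanishes at $\emptyset$. Reducing powers by $x_i^2=x_i$ shows that $v\in\mathbf M_k$. Give the bidders its $Q$ shifts. If $\varphi$ is unsatisfiable, welfare is at most $Q\cdot(1/Q)+18$. Otherwise the shifts of the encoding give at least $Q/2$. ∎

### A.4 Proofs of Theorems 2 and 3

**The certificate.** Index the variables of $\varphi$ by $\{0,1\}^{\lceil\log_2\nu\rceil}$, forcing unused ones to zero by unit clauses. Repeat literals so that every clause has three. Let $\mu=3\lceil\log_2\nu\rceil$, and write points of $\mathbb F^\mu$ as $p=(p^1,p^2,p^3)$.

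For $b\in\{0,1\}^3$, let $C_b$ be the multilinear extension of the indicator that a clause forbids the values $b$ on the variables $p^1,p^2,p^3$. Put $\Lambda_ig=(1-p_i)\,g|_{p_i=0}+p_i\,g|_{p_i=1}$. A *certificate* is a tuple of polynomials $a$ and $P_{b,i}$, for $b\in\{0,1\}^3\cup\{*\}$ and $0\le i\le\mu$, such that for all $i\ge1$
$$a(p)=a(p^1,0,0),\qquad a=\Lambda_ia,\qquad P_{*,0}=a^2-a,$$
$$P_{b,0}=C_b\prod_{j=1}^3\big(a(p^j,0,0)-b_j\big)\ \ (b\ne*),\qquad P_{b,i}=\Lambda_iP_{b,i-1},\qquad P_{b,\mu}=0 .$$
These identities say that $a$ is the multilinear extension of a solution of $\varphi$, and they determine the other components from $a$. So there is one certificate $f^*$ if $\varphi$ is satisfiable, and none otherwise. It is a map $\mathbb F^\mu\to\mathbb F^K$ of degree at most $d=2\mu$, with $K=O(\mu)$.

The *verifier* checks the identities at a uniform point $\omega$, reading the map at $t=O(\mu)$ points $e_1,\dots,e_t$. It accepts any other map of degree at most $d$ with probability at most $7\mu/q$.

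**Surfaces.** A random *surface* consists of a uniform $\omega$, a uniform curve $c$ of degree at most $t+1$ with $c(i)=e_i$ for $1\le i\le t$, and a uniform direction $e$. We write it as $\ell(s,r)=c(s)+re$.

Its labels are the maps $\alpha:\mathbb F^2\to\mathbb F^K$ of degree at most $d'=d(t+1)$. A label is *valid* if the verifier accepts $\alpha(1,0),\dots,\alpha(t,0)$. The label $f^*\circ\ell$, if it exists, is *true*. All other valid labels are *false*.

Let $\Omega=\{(s,r):s\notin\{1,\dots,t\}\}$. A *marked surface* $(\ell,u,u')$ also carries two uniform points of $\Omega$ with distinct first coordinates. The values of $c$ at those two coordinates are uniform and independent, even given $\omega,e,u,u'$. In particular, $(\ell(u),\ell(u'))$ is uniform.

**Lemma 5.** *Fix a point $p_0$ and a randomized function $A:\mathbb F^\mu\to\mathbb F^K$. Draw a marked surface conditioned on $\ell(u')=p_0$, and choose a label $\alpha$ by a randomized rule depending only on $\ell$. Then*
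$$\Pr[\alpha\text{ is false and }\alpha(u)=A(\ell(u))]\le\varepsilon.$$

*Proof.* Write $u=(s,r)$. Under the conditioning, $\omega$ is uniform, $\ell(s,\cdot)$ is a uniform parametrized line, and $r$ is independent of everything else. Take the list $\mathcal A$ of Lemma 3. Agreement at a value not given by the list has probability at most $q^{-\kappa}$.

The verifier accepts a listed map other than $f^*$ with probability at most $7\mu q^{-2/3}$. If it does not, a false $\alpha$ differs from $f\circ\ell$ for every $f\in\mathcal A$. It then agrees with one of them at $u$ with probability at most $2d'q^{-2/3}$. The three bounds sum to less than $\varepsilon$. ∎

*Proof (**Theorem 2**).* Build $I_0$ with questions $\mathbb F^\mu$ and labels $\mathbb F^K$. Put
$$\bar n=\mathbb E_p\,n_p,\qquad G_\ell(\alpha)=\mathbb E_{u\in\Omega}\,g_{\ell(u)}(\alpha(u)).$$
Call $\alpha$ *heavy* if $|G_\ell(\alpha)|>1/Q$, and let $H(\ell)$ count the heavy false labels.

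Let $A(p)$ have distribution $\pi_p$. A heavy label satisfies $\Pr_{u\in\Omega}[\alpha(u)=A(\ell(u))]>Q^{-3}$. Distinct labels agree on at most a $2d'/q$ fraction of $\Omega$, so inclusion–exclusion gives $H(\ell)\le2Q^3$. Apply Lemma 5, choosing a heavy false label whenever there is one. This gives $\Pr[H(\ell)>0\mid\ell(u')=p_0]\,(Q^{-3}-2/q)\le\varepsilon$. Hence, for every $p_0$,
$$\mathbb E[H(\ell)\mid\ell(u')=p_0]\le4\varepsilon Q^6\le1/Q.\tag{5}$$

Add an item for each pair $(\ell,\alpha)$, valid or not, with indicator $s_{\ell,\alpha}$. Put $\|s\|=\mathbb E_\ell\sum_\alpha s_{\ell,\alpha}$ and define the quadratic polynomial
$$v=\mathbb E_\ell\sum_{\alpha\text{ valid}}s_{\ell,\alpha}G_\ell(\alpha)+\frac{\|s\|+2\bar n}{Q}.$$
By (4), $|G_\ell(\alpha)|\le\mathbb E_{u'}n_{\ell(u')}$. Together with (5), this gives
$$\mathbb E_\ell\sum_{\alpha\text{ false}}s_{\ell,\alpha}|G_\ell(\alpha)|\le\frac{\|s\|}Q+\mathbb E\big[H(\ell)\,n_{\ell(u')}\big]\le\frac{\|s\|+\bar n}Q .$$
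True labels contribute at least $-\bar n/Q$, again by (4). Thus $v\ge0$ and $v\in\mathbf G_2$. If $\varphi$ is unsatisfiable, then also $v\le(2\|s\|+3\bar n)/Q$.

The surface labels form an additive group. Create one bidder for each of its $n$ elements $\beta$. Sell the items $(\ell,\alpha)$ and $\lceil n/Q\rceil$ copies of $I_0$. Assign to each bidder a different pair consisting of a copy and a shift in $\mathbb Z_Q$. Bidder $\beta$ has valuation $v$, reading $x$ from that shifted copy and $s_{\ell,\alpha}$ from the item $(\ell,\alpha+\beta)$.

In any allocation, the bidders' values of $\|s\|$ sum to at most $n$, and their values of $\bar n$ to at most $Q\lceil n/Q\rceil\le2n$. So $\mathrm{OPT}\le8n/Q$ if $\varphi$ is unsatisfiable. Otherwise, give bidder $\beta$ the items $(\ell,f^*\circ\ell+\beta)$ and the shifted encoding of $f^*$ in the assigned copy. These bundles are disjoint, and each is worth at least $1-1/Q$. This proves (3).

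The construction takes time $q^{(\log\nu)^c}$ for a constant $c$. Choose $\log q=\Theta((\log\nu)^C)$ with $C\ge2$ and $C>(1-\eta)(C+c)$. Then the time is quasi-polynomial and $2^{\log^{1-\eta}m}<Q/76$. ∎

*Proof (**Theorem 3**).* Build $I_0$ with the surfaces as questions. Choose three independent uniform points $p_{01},p_{02},p_{12}$, indexed by unordered pairs. For $j=0,1,2$, independently draw a surface $\ell_j$ with marks $u_{ji}$, $i\ne j$, conditioned on $\ell_j(u_{ji})=p_{ij}$. This distribution is symmetric in the three indices, and each $\ell_j$ is uniform.

Call $(\alpha_0,\alpha_1,\alpha_2)$ *consistent* if the labels are valid and $\alpha_i(u_{ij})=\alpha_j(u_{ji})$ for all $i\ne j$. Define
$$P(x)=\mathbb E\sum_{\text{consistent}}\ \prod_{j=0}^2g_{\ell_j}(\alpha_j)^3 .$$
By symmetry, its derivative at the item $(\ell,h,c)$ is
$$\frac{9Q}{|I_0|}\,\mathbb E\Big[\sum_{\text{consistent}}\Big(1[h(\alpha_0)=c]-\frac1Q\Big)g_{\ell_0}(\alpha_0)^2g_{\ell_1}(\alpha_1)^3g_{\ell_2}(\alpha_2)^3\ \Big|\ \ell_0=\ell\Big].\tag{6}$$

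*Triples containing a false label.* By (4), their absolute contribution to the expectation is at most $Q^3$ times the probability that independent samples $\alpha_j\sim\pi_{\ell_j}$ form such a triple.

Fix the marks of $\ell_0$, and let $A(p)$ have the distribution of $\alpha_2(u_{21})$ given $p_{12}=p$. By Lemma 5 with $p_0=p_{01}$, consistency with $\alpha_1$ false has probability at most $\varepsilon$. The same holds for $\alpha_2$. If $\alpha_1$ is true and $\alpha_0$ is false, consistency requires $\alpha_0$ to agree with $f^*\circ\ell_0$ at $u_{01}$. Over the choice of this mark, that has probability at most $2d'/q\le\varepsilon$. The total contribution is at most $3\varepsilon Q^3\le1/Q$.

*The true triple.* Write $\chi(\ell)=g_\ell(f^*\circ\ell)^3$. If the marks of $\ell_0$ were independent, then $\ell_1$ and $\ell_2$ would be independent and identically distributed given $\ell_0$ and $p_{12}$. In that case $\mathbb E[\chi(\ell_1)\chi(\ell_2)\mid\ell_0]$ would be an average of squares. The marks are within total variation distance $2/q$ of independent, so this expectation lies in $[-4/q,1]$. The remaining factor in (6) is fixed and lies in $[-1/Q,1]$. So this triple contributes at least $-1/Q$.

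Every derivative is therefore at least $-18/|I_0|$. If $\varphi$ is unsatisfiable, the estimate for false triples also gives $P\le1/Q$. Otherwise $P=(1-1/Q)^9\ge1/2$ at the encoding of the true labels. Apply Lemma 4 and choose $q$ as in the proof of Theorem 2. ∎

### A.5 Proof of Theorem 4

**Lemma 6.** *For some $D=O(\sqrt\nu)$ there is a polynomial-time verifier for matrices $a\in\mathbb F^{D\times D}$ with the following properties. Using uniform coins $\omega\in\mathbb F^{2D+1}$, it reads eight products $ae_1(\omega),\dots,ae_8(\omega)$. If $\varphi$ is satisfiable, one symmetric matrix $a^*$ is always accepted. Every other matrix, and every matrix if $\varphi$ is unsatisfiable, is accepted with probability at most $D/q$.*

*Proof.* Split the clauses into $O(\sqrt\nu)$ groups of size $O(\sqrt\nu)$. Greedily color the variables with $O(\sqrt\nu)$ colors, so that variables occurring in the same group get different colors. Index a symmetric $M\times M$ matrix $X$ by groups and colors together. The entry for a group and a color holds the variable of that color in that group, if there is one.

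Require unused entries to be zero and used entries to be Boolean. In a group's column, require its clauses to hold. In a color's column, require copies of the same variable to be equal. Column $i$ is then subject to a system $E_i=0$ of $M'=O(M)$ equations of degree at most 3, padded to a common length. Symmetric solutions correspond bijectively to solutions of $\varphi$.

Let $L(\zeta)$ be the vector of Lagrange polynomials for the nodes $1,\dots,M$. All systems hold if and only if
$$\sum_iL_i(\zeta)\,E_i\big(XL(\zeta)\big)=\prod_{i=1}^M(\zeta-i)\cdot U\,(1,\zeta,\dots,\zeta^{3M-1})^{\mathsf T}\tag{7}$$
holds identically for some $M'\times3M$ matrix $U$, which is then unique. Put $D=4M+M'$ and
$$a^*=\begin{pmatrix}X&0&0\\0&0&U\\0&U^{\mathsf T}&0\end{pmatrix}.$$

For each of the three blocks of coordinates, the verifier queries two independent uniform vectors $r_b,r'_b$ supported on it. It checks that the required zero blocks annihilate them, and that $\langle r'_b,ar_{b'}\rangle=\langle r_{b'},ar'_b\rangle$ for all $b,b'$. A matrix that is not symmetric of this shape passes with probability at most $2/q$. Two more queries check (7) at a uniform $\zeta$. An incorrect identity passes with probability at most $4M/q$. ∎

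**Hyperplanes.** Let $Y=(\mathbb F^D)^9$, with components numbered $0,\dots,8$. All quadratic maps below are homogeneous. Draw $W=(z,\omega,\Gamma)$ as follows: $z\in\mathbb F^5\setminus\{0\}$ and $\omega$ are uniform, and $\Gamma:\mathbb F^5\to Y$ is a uniform quadratic map subject to $\Gamma^t(z)=e_t(\omega)$ for $t=1,\dots,8$.

A quadratic map $\alpha:\mathbb F^5\to Y$ is *valid* if the verifier accepts $\alpha^1(z),\dots,\alpha^8(z)$ and
$$\langle\Gamma^t(\xi),\alpha^{t'}(\xi')\rangle=\langle\alpha^t(\xi),\Gamma^{t'}(\xi')\rangle\quad\text{for all }t,t',\xi,\xi'.\tag{8}$$
The map $a^*\Gamma$, if it exists, is valid, and we call it *true*. Other valid maps are *false*.

A question is a linear hyperplane $H\subset\mathbb F^5$ together with a quadratic map $H\to Y$. Its labels are also the quadratic maps $H\to Y$. Its true label is $a^*$ applied to its own map.

Given $W$, draw independent uniform hyperplanes $H_0,\dots,H_4$ not containing $z$, and put $y_j=(H_j,\Gamma|_{H_j})$. Each $y_j$ is a uniform question. Let $\xi_j$ be the linear form with kernel $H_j$ and $\xi_j(z)=1$. Let $\mathcal E$ be the event that these five forms are independent. Given $W$ and $H_0$, it fails with probability at most $2/q$.

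**Lemma 7.** *For any distributions $\pi_y$ on labels and every value of $y_0$,*
$$\mathbb E\Big[1_{\mathcal E}\sum_{\alpha\text{ false}}\ \prod_{j=1}^4\sqrt{\pi_{y_j}(\alpha|_{H_j})}\ \Big|\ y_0\Big]\le\varepsilon .$$

*Proof.* Condition also on $z$ and on hyperplanes satisfying $\mathcal E$. Write
$$\Gamma=\sum_{i\le j}\gamma_{ij}\xi_i\xi_j,\qquad\alpha=\sum_{i\le j}\sigma_{ij}\xi_i\xi_j .$$
The restriction to $H_l$ consists of the coefficients whose index does not contain $l$. We say that $l$ *sees* them. The only constraints on $\Gamma$ are $\sum\gamma^t_{ij}=e_t(\omega)$ for $t\ge1$. Consequently:

- the vectors $\gamma^0_{0j}$ are uniform and independent of each other and of the rest of $W$;
- $\omega$ is independent of $(y_0,y_1)$, because neither 0 nor 1 sees $\gamma_{01}$.

For fixed $W$, let the *mass* of a set of maps $\alpha$ be the sum over it of the product in the statement.

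*Step 1: two inequalities.* If every variable occurs in at least two of the nonnegative functions $f_i$, then $\sum\prod_if_i\le\prod_i\|f_i\|_2$, with counting measure. This form of Finner's inequality [12] follows by summing one variable at a time, using Cauchy–Schwarz and $\|\cdot\|_\infty\le\|\cdot\|_2$. Each coefficient is seen by at least two of $1,\dots,4$, so the total mass is at most 1.

Next let $j\in\{2,3,4\}$, and draw independent labels $\sigma^{(1)}\sim\pi_{y_1}$ and $\sigma^{(j)}\sim\pi_{y_j}$. For any set $\mathcal Z$ of pairs,
$$\operatorname{mass}\{\alpha:(\sigma_{0j},\alpha|_{H_j})\in\mathcal Z\}\le\Pr\big[(\sigma^{(1)}_{0j},\sigma^{(j)})\in\mathcal Z\big]^{1/2}.\tag{9}$$
By symmetry, take $j=2$, and put $f=\sum_{\sigma_{34}}\sqrt{\pi_{y_1}\pi_{y_2}}\,1_{\mathcal Z}$. This is a function of all coefficients except $\sigma_{12}$ and $\sigma_{34}$. Every coefficient other than $\sigma_{34}$ occurs in at least two of $f,\sqrt{\pi_{y_3}},\sqrt{\pi_{y_4}}$, so the mass is at most $\|f\|_2$. Moreover,
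$$f^2\le\Big(\sum_{\sigma_{34}}\pi_{y_1}\Big)\Big(\sum_{\sigma_{34}}\pi_{y_2}1_{\mathcal Z}\Big).$$
Summing over the arguments of $f$ counts each pair of labels at most once, which proves (9).

*Step 2: each label comes from a listed matrix.* Fix $j\in\{2,3,4\}$, and fix all of $W$ except $\gamma=\gamma^0_{0j}$ and $\gamma'=\gamma^0_{01}$. Then $y_1$ depends only on $\gamma$, and $y_j$ only on $\gamma'$. Let $A(\gamma)$ be component 0 of $\sigma^{(1)}_{0j}$, and let $B(\gamma')$ be component 0 of $\sigma^{(j)}_{01}$.

Lemma 3 with $d=1$ gives a list of affine maps $\gamma\mapsto a^{\mathsf T}\gamma+b$ for $A$. Let $\mathcal L_j$ be the set of their matrices $a$. It depends only on the part of $y_1$ other than $\gamma$.

Let $\beta$ be the probability that $\langle\gamma',A(\gamma)\rangle=\langle B(\gamma'),\gamma\rangle$ while $A(\gamma)$ differs from all listed values. Draw $\gamma'$, $B(\gamma')$ and a parametrized line, and sample $A$ at three independent uniform parameters on the line. By convexity, all three samples satisfy this event with probability at least $\beta^3$.

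The first two parameters are distinct except with probability $1/q$. Interpolate their samples by an affine map. If all three equations hold, the error of this interpolation at the third sample is orthogonal to $\gamma'$. The error is independent of $\gamma'$, so it is both nonzero and orthogonal with probability at most $1/q$. Lemma 3 now gives $\beta^3-2/q\le q^{-\kappa}$, so $\beta\le2q^{-\kappa/3}$.

Comparing coefficients in (8), a valid map satisfies
$$\langle\gamma^t_{il},\sigma^0_{0j}\rangle=\langle\sigma^t_{il},\gamma\rangle\quad\text{for all }t\text{ and all }il\text{ seen by }j.\tag{10}$$
Let $\mathcal Z$ consist of the pairs satisfying (10) whose label is not $a\Gamma|_{H_j}$ for any $a\in\mathcal L_j$. Suppose the sampled pair lies in $\mathcal Z$ and $A(\gamma)=a^{\mathsf T}\gamma+b$ for a listed map. Then (10) contains an equation
$$\langle a\gamma^t_{il}-\sigma^t_{il},\gamma\rangle=-\langle\gamma^t_{il},b\rangle$$
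with $a\gamma^t_{il}\ne\sigma^t_{il}$. For each listed map, the data in this equation are independent of $\gamma$, so it holds with probability $1/q$. Thus
$$\Pr[\mathcal Z]\le\beta+q^{-2/3}\le3q^{-\kappa/3}.$$

By (9) and Jensen's inequality, outside a set of expected mass $O(q^{-\kappa/6})$, every valid $\alpha$ satisfies $\alpha|_{H_j}=a_j\Gamma|_{H_j}$ with $a_j\in\mathcal L_j$, for $j=2,3,4$.

*Step 3: these matrices equal $a^*$.* The set $\mathcal L=\mathcal L_2\cup\mathcal L_3\cup\mathcal L_4$ is determined by $y_1$ and has at most $3q^{1/3}$ members. It is independent of $\gamma^0_{01}$ and of $\omega$. So, except with probability $9q^{-1/3}+3Dq^{-2/3}$, distinct members differ on $\gamma^0_{01}$ and the verifier rejects all members other than $a^*$.

In that case $a_2=a_3=a_4$, because 2, 3 and 4 all see the coefficient $01$. Together they see every coefficient, so $\alpha=a_2\Gamma$. Validity then forces $a_2=a^*$, and $\alpha$ is true. Since the total mass is at most 1, the false maps have expected mass $O(q^{-\kappa/6})\le\varepsilon$. ∎

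*Proof (**Theorem 4**).* Build $I_0$ from the hyperplane questions, and define
$$P(x)=\mathbb E\Big[1_{\mathcal E}\sum_{\alpha\text{ valid}}\ \prod_{j=0}^4g_{y_j}(\alpha|_{H_j})\Big].$$
By symmetry, its derivative at $(y,h,c)$ is
$$\frac{5Q}{|I_0|}\,\mathbb E\Big[1_{\mathcal E}\sum_{\alpha\text{ valid}}\Big(1[h(\alpha|_{H_0})=c]-\frac1Q\Big)\prod_{j=1}^4g_{y_j}(\alpha|_{H_j})\ \Big|\ y_0=y\Big].$$
By (4) and Lemma 7, false maps contribute at most $\varepsilon Q^2\le1/Q$ in absolute value to this expectation.

For the true map, the factor in parentheses is fixed by the item and lies in $[-1/Q,1]$. Given $W$ and $H_0$, the other four factors are independent and identically distributed, so their product has a fourth power as its mean. With $1_{\mathcal E}$ inserted, the mean lies in $[-2/q,1]$. The true map thus contributes at least $-1/Q$, and all derivatives are at least $-10/|I_0|$.

If $\varphi$ is unsatisfiable, Lemma 7 and $|g_{y_0}|\le1$ give $P\le1/Q$. Otherwise, at the encoding of the true labels, $P=\Pr[\mathcal E](1-1/Q)^5\ge1/2$. Lemma 4 yields an auction in $\mathbf M_5$ satisfying (3), which can be written down in time $q^{O(\sqrt\nu)}$.

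Against a polylogarithmic approximation, take $q=\Theta(\nu^C)$ for a large constant $C$. Then $\log m=O(\sqrt\nu\log\nu)$ and $Q/76$ exceeds the approximation factor. This decides SAT in time $2^{\sqrt N\,\mathrm{polylog}\,N}$.

Against the factor $2^{\log^{1/2-\eta}m}$, take $\log q=\Theta(\nu^{(1-\eta)/2})$. Then $\log m=O(\nu^{1-\eta/2})$. Since $(1-\eta/2)(1/2-\eta)<(1-\eta)/2$, the factor is again below $Q/76$, and SAT is decided in time $2^{N^{1-\Omega(1)}}$. ∎
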